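# Multi-objective Bandits: Learning from the Gini Index Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-objective bandits in which the agent is judged by the Generalized Gini Index (GGI) of its average cost vector, but sees neither the cost vectors nor the weights of the index. Its only feedback is the current value of the index. We give a cutting-plane algorithm that nevertheless has distribution-free regret $\tilde O(\mathrm{poly}(K)\,T^{-1/2})$ at every horizon $T$, where $K$ is the number of arms. If $T$ is known, the algorithm needs to read the index only $\tilde O(K^2)$ times in the whole run. We also prove that $\Omega(K^2)$ readings are necessary. The upper bounds hold for every unknown convex Lipschitz aggregation function and tolerate adversarial rounding of the readings.

## 1. Introduction

In a stochastic multi-armed bandit, an agent pulls one of $K$ arms in each round and pays a random cost. When the cost falls on $D$ parties it is a vector, and one wants its components to be both small and balanced over time. Busa-Fekete, Szörényi, Weng and Mannor (2017) measure this by the GGI of the average cost vector and obtain regret $\tilde O(T^{-1/2})$. Their learner knows the weights of the index and observes every cost vector. They remark that one cannot simply replace each cost vector by its GGI and run a scalar bandit algorithm.

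Their model contains a second scalar, namely the index of the running average, which is the quantity being minimized. It may be the only one available. An agency can publish an inequality index while keeping individual records confidential, and an auditor can grade the outcome so far without disclosing the grading rule. **Can the index be optimized by watching only the index?**

This is a noisy, non-smooth, zeroth-order convex problem with an unusual constraint. The learner can evaluate the objective only at the average of everything it has done. Pulls cannot be taken back, and moving to a distant query point multiplies the elapsed time by a constant factor or more.

We show that the answer is yes, at the optimal rate in $T$.

- Regret $\tilde O(K^7T^{-1/2})$ is attainable simultaneously for all $T$ (Theorem 1).
- For known $T$, regret $\tilde O(K^6T^{-1/2})$ is attainable with $\tilde O(K^2)$ readings in total (Theorem 2).
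- With at most $c_0K^2$ readings, the worst-case regret is $\Omega(T^{-2/5})$ (Theorem 3).

Hence $\tilde\Theta(K^2)$ numbers are necessary and sufficient for the rate $T^{-1/2}$, where earlier algorithms observe $DT$ numbers. We do not claim that the powers of $K$ in the regret bounds are optimal.

Sections 2 to 4 define the model, the index and the regret. Section 5 presents the algorithm, its analysis and the lower bound. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendix.

## 2. Formal setup

An instance consists of $K\ge2$ distributions on $[0,1]^D$ and an aggregation function $\phi$. The means of the distributions are the columns of a matrix $\mu$. In round $\tau$ the learner pulls an arm and incurs a fresh sample $X^{(\tau)}$ from it. Let $\bar X^{(\tau)}$ be the average of the first $\tau$ cost vectors and $N^{(\tau)}\in\mathbb N^K$ the vector of pull counts.

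The costs are not observed. After any round $\tau$ the learner may request a *reading*, which is a number $Y_\tau$ with
$$|Y_\tau-\phi(\bar X^{(\tau)})|\le\tau^{-1/2}.$$
The error may be chosen by an adversary who sees the entire past. The learner knows only $K$, a confidence parameter $\delta\in(0,1)$, and $D$ or an upper bound on it.

We write $\Delta$ for the probability simplex in $\mathbb R^K$, $|y|$ for the sum of the coordinates of $y\ge0$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise.

## 3. Generalized Gini Index

For weights $w_1\ge\dots\ge w_D\ge0$, normalized to sum to one, the GGI of $x$ is $G_w(x)=\sum_i w_ix_{(i)}$, where $x_{(1)}\ge\dots\ge x_{(D)}$ are the sorted components (Weymark, 1981). We use only the following properties of $G_w$, and assume them of $\phi$ throughout:
$$\phi:[0,1]^D\to[0,1]\text{ is convex},\qquad|\phi(x)-\phi(x')|\le\|x-x'\|_\infty .$$

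## 4. Optimal policy and regret

A mixed policy $\alpha\in\Delta$ has value $f(\alpha)=\phi(\mu\alpha)$. Let $\alpha^*$ be a minimizer and $f^*=f(\alpha^*)$. Following Busa-Fekete et al., the regret is
$$R^{(T)}=\phi(\bar X^{(T)})-f^*.$$

It is convenient to work with counts. For nonzero $y\ge0$ put
$$F(y)=|y|\,f(y/|y|),\qquad\Gamma(y)=F(y)-f^*|y|\ge0 .$$
Both functions are convex and positively homogeneous. Moreover,
$$F(y+\sigma\alpha)\le F(y)+\sigma f(\alpha)\quad(\sigma\ge0,\ \alpha\in\Delta),\qquad|F(y)-F(y')|\le2\|y-y'\|_1.\tag{1}$$
The first inequality is subadditivity. The second holds because $0\le f\le1$ and adding $a$ to one coordinate of $y$ moves $\mu y/|y|$ by at most $a/(|y|+a)$ in sup norm.

**Remark 1.** For $D=1$ and $\phi(x)=x$, exact readings in every round are equivalent to ordinary bandit feedback. The worst-case expected regret is therefore $\Omega(\sqrt{K/T})$ for $T\ge K$ (Auer et al., 2002).

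**Remark 2.** No algorithm can learn from the per-round values $G_w(X^{(\tau)})$. Take three deterministic arms, one with cost $(0,1)$ and two with cost $(1,0)$. Every observation equals $w_1$. For some placement of the odd arm, its expected share of the pulls is thus at most $1/3$, and then $\mathbb ER^{(T)}\ge(w_1-w_2)/6$.

## 5. Learning algorithm based on cutting planes

Our algorithm, MO-CUT, keeps a level $v$ and a convex body $P\subseteq\Delta$ containing every policy of value at most $v$. It plays the centroid of $P$ for a short time. If the cumulative index grows at a rate not much above $v$, it keeps this progress. Otherwise it estimates a subgradient near its current counts and cuts $P$. By (1), this local information excludes policies throughout the simplex.

A bad experiment cannot be undone, but it can be diluted: further pulls restore the earlier proportions at a slightly later time. Only failed experiments need dilution, and our bound on their number does not depend on their length. Short experiments therefore keep the total dilution bounded.

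### 5.1 MO-CUT

The learner keeps a *position* $z\in\mathbb R_{>0}^K$ such that arm $k$ has been pulled $\lceil z_k\rceil$ times. It *moves* to $z'\ge z$ along the segment $[z,z']$, pulling an arm whenever the ceiling of that coordinate increases. After each round of a move,
$$z''\le N^{(\tau)}\le z''+\mathbf 1\quad\text{for some }z''\in[z,z'].\tag{2}$$

The learner first goes to $(t_0/K)\mathbf 1$, where $K^2\le t_0<4K^2$. It then runs epochs of scales $t=t_0,4t_0,16t_0,\dots$, each taking $|z|$ from $t$ to $4t$. There are two variants, called *jumping* and *creeping*. The parameters of an epoch are
$$\Lambda=\lceil\ln(t/\delta)\rceil,\qquad\varepsilon=10\sqrt{t\ln(Dt/\delta)},\qquad Q=1000K\Lambda,$$
$$r=\frac1{8\sqrt K},\quad\kappa=\frac1{64K},\quad\beta=\frac{r\kappa}{24K\Lambda},\quad\xi=\frac{\kappa\beta}{12\sqrt K},\quad M=\frac{3\varepsilon}{\xi},\quad A=\frac{18K\Lambda M}{\eta},$$
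where $\eta=1/(16Q)$ for jumping and $\eta=1/(16KQ)$ for creeping. We add the subscript $t$ when needed. Then $A_{4t}\ge2A_t$, and
$$A=\Theta(K^6\Lambda^3\varepsilon)\ \text{ for jumping},\qquad A=\Theta(K^7\Lambda^3\varepsilon)\ \text{ for creeping}.\tag{3}$$

**Queries.** An epoch queries points $y^0,y^1,\dots$, where $y^0$ is its initial position. These points need not increase. Put
$$b(y,y')=\max\{0,\max_k\ln(y_k/y_k')\},\qquad\rho_0=1,\qquad\rho_i=\rho_{i-1}e^{b(y^{i-1},y^i)}.$$
The sequence $\rho_iy^i$ is nondecreasing. To *query* $y^i$, the learner moves to $\rho_iy^i$, takes a reading $Y_\tau$, and records $\hat F(y^i)=\tau Y_\tau/\rho_i$.

**Probes.** Given an already queried base point $n$, a level $v\ge0$ and a length $s>0$, define
$$h_\alpha(\sigma)=F(n+\sigma\alpha)-F(n)-v\sigma ,$$
and define $\hat h_\alpha$ likewise from $\hat F$. A *probe* of $\alpha$ returns an estimate $\hat p(\alpha)$ of a penalty $p(\alpha)$.

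- *Jumping.* Here $p(\alpha)=\max\{1,h_\alpha(s)/M\}$. Query $n+s\alpha$ and return $\hat p(\alpha)=\max\{1,\hat h_\alpha(s)/M\}$.
- *Creeping.* Here $p(\alpha)=s/\max\{\sigma\in[0,s]:h_\alpha(\sigma)\le M\}$. With $j=\lceil s/\varepsilon\rceil$, query $n+\sigma\alpha$ for $\sigma=s/j,2s/j,\dots,s$, stopping as soon as $\hat h_\alpha(\sigma)>M$. Return $\hat p(\alpha)=s/\hat\sigma$, where $\hat\sigma$ is the last value used.

**Trials.** Let $P\subseteq\Delta$ be a $(K-1)$-dimensional convex body with centroid $c$. Let $B$ be a $K\times(K-1)$ matrix such that $BB^\top$ is the covariance of the uniform distribution on $P$. Write $q(u)=p(c+Bu)$ and $\hat q(u)=\hat p(c+Bu)$.

A *trial* draws $u$ uniformly from $[-r,r]^{K-1}$, obtains $\hat q(u)$ and all $\hat q(u\pm\beta e_i)$ by probes, and computes
$$g_i^+=\frac{(1+\xi)\hat q(u+\beta e_i)-(1-\xi)\hat q(u)}\beta,\qquad g_i^-=\frac{(1-\xi)\hat q(u)-(1+\xi)\hat q(u-\beta e_i)}\beta .$$
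The trial *passes* if
$$\hat q(u)\ge\frac32\qquad\text{and}\qquad\|g^+-g^-\|\le\frac{\|g^+\|+\hat q(u)}{16K}.\tag{4}$$

**Algorithm 1** (one epoch of MO-CUT, starting from $z$ with $|z|=t$).

1. Set $n=z$ and query $n$. Set $v=\max\{0,(\hat F(n)-10A)/t\}$ and $P=\Delta$.
2. While $|n|<3t$ and the epoch has made fewer than $Q$ trials:
   - Compute $c$ and $B$ for $P$, set $s=\eta\min_kn_k/c_k$, and probe $c$.
   - If $\hat p(c)\le2$, *step*: replace $n$ by the last point queried, keeping its estimate $\hat F$.
   - Otherwise make trials until one passes or the epoch has made $Q$ of them. If one passes:
     - *Cut*: replace $P$ by $\{c+Ba\in P:\langle g^+,a\rangle\le\|g^+\|/4\}$.
     - If $g^+=0$, or this is cut number $9K\Lambda$ at the current level, *raise* $v$ by $A/t$ and reset $P=\Delta$.
3. Move to $4t\,n/|n|$.

### 5.2 Regret analysis

Below, $C$ is an absolute constant.

**Theorem 1.** *With probability at least $1-\delta$, creeping MO-CUT satisfies, simultaneously for all $T\ge1$,*
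$$R^{(T)}\le CK^7\ln^3(2T/\delta)\sqrt{\frac{\ln(2DT/\delta)}T}.$$

**Theorem 2.** *If $T$ is known, jumping MO-CUT with a suitable $t_0$ takes at most $CK^2\ln^2(2T/\delta)$ readings. With probability at least $1-\delta$ it satisfies*
$$R^{(T)}\le CK^6\ln^3(2T/\delta)\sqrt{\frac{\ln(2DT/\delta)}T}.$$

We prove both theorems in four steps. Let $\mathcal E$ be the event that
$$\|\tau\bar X^{(\tau)}-\mu N^{(\tau)}\|_\infty\le\sqrt{(\tau/2)\ln(8D\tau^2/\delta)}\quad\text{for all }\tau\ge1 .$$
The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Step 1.** We first bound the dilution, which makes the queries accurate and the final move possible.

**Lemma 1.** *In every epoch, $\rho_i\le e^{1/4}$ for all $i$, and the destination in line 3 is coordinatewise at least the current position. On $\mathcal E$, every query satisfies $|\hat F(y)-F(y)|\le\varepsilon$.*

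**Step 2.** Next we show that a probe measures a convex function with small relative error. Call $\alpha\in\Delta$ a *target* if $f(\alpha)\le v$.

**Lemma 2.** *The function $p$ is convex on $\Delta$, takes values in $[1,t]$, and equals $1$ at every target. On $\mathcal E$, every probe satisfies $|p-\hat p|\le\xi\hat p$. Also on $\mathcal E$, we have $h_\alpha(\sigma)\le3M$ whenever the algorithm steps to $n+\sigma\alpha$ or queries that point while creeping.*

**Step 3.** We then turn these measurements into cuts.

**Lemma 3.** *(a) A cut with $g^+\ne0$ leaves a $(K-1)$-dimensional body and multiplies the volume by at most $e^{-1/9}$.*

*(b) On $\mathcal E$, a cut removes no target, and if $g^+=0$ then $P$ contains no target.*

*(c) Each trial has an associated event, called being lucky, whose conditional probability given the past is at least $1/4$. On $\mathcal E$, every lucky trial passes.*

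**Step 4.** Finally we control the gap $\Gamma$ from one epoch to the next.

**Lemma 4.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and every epoch of scale $t$ starts at a position with $\Gamma(z)\le9A_t$. On the same event, the creeping variant has $\Gamma\le20A_t$ along all moves of that epoch.*

Appendix E deduces the two theorems from Lemma 4.

### 5.3 How many readings are necessary

The number of readings in Theorem 2 is optimal up to logarithmic factors, even if the weights are known and the readings are exact.

**Theorem 3.** *There are constants $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$ and let $T$ be sufficiently large in terms of $K$. For every randomized learner that takes at most $c_0K^2$ exact readings, there is an instance with $D\le2K$ and $\phi=G_w$, $w=(1,0,\dots,0)$, on which*
$$\mathbb P\big(R^{(T)}\ge T^{-2/5}/20\big)\ge0.9 .$$

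The instance has one objective with a faint unknown slope. It is visible only near the kernel of an unknown matrix, because elsewhere the other objectives are larger. Learning the slope requires $\Omega(K)$ independent directions near the kernel, and finding that many requires $\Omega(K^2)$ readings. The proof is in Appendix F.

## 6. Related work

With vector feedback and a known aggregation function, Agrawal and Devanur (2014) obtain regret $\tilde O(\sqrt{K/T})$. Later work covers contexts (Do et al., 2022), adversarial costs and general norms (Kesselheim et al., 2022), and welfare-based allocation (Pardeshi et al., 2026). These methods, like that of Busa-Fekete et al., observe individual components and use the formula for the objective. We know of no earlier regret bound for the feedback studied here.

The closest model is that of Berthet and Perchet (2017), who minimize an unknown convex function of the pull frequencies. They receive gradient estimates and assume smoothness, whereas we receive only values and GGI is not smooth. Salem et al. (2021) study zeroth-order optimization along monotone trajectories, for separable smooth functions with a Polyak–Łojasiewicz property. A general device for history-dependent losses is to hold the policy fixed over blocks (Arora et al., 2012). Here, blocks of length $m$ would be charged $m^{-1/2}$ for fluctuations and $(T/m)^{-1/2}$ for learning, so that accounting stops at $T^{-1/4}$.

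Several of our tools come from convex optimization with unrestricted queries. The centroid method is due to Levin (1965) and Newman (1965), and its robustness to off-center cuts to Bertsimas and Vempala (2004). Agarwal et al. (2011) and Carpentier (2024) build cuts from noisy values. Taking finite differences at a random point, and applying them to a function defined by a line search, follows Lee et al. (2018). What we add is a way to run such a method with irreversible queries, with a loss linear in the noise level up to logarithms.

For unrestricted exact evaluations in dimension $K$, Protasov (1996) showed that $\tilde O(K^2)$ suffice. Near-quadratic lower bounds were proved by Kerger (2026) for deterministic algorithms and by Zhang et al. (2026) for randomized ones. Theorem 3 is a counterpart for bandit instances with $O(K)$ objectives. Its proof uses the randomness of the costs and does not rely on those results. The idea of hiding an objective behind a term $\|Hx\|_\infty$ comes from Marsden et al. (2022).

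## 7. Conclusion and future work

The running value of a fairness index is enough to optimize it at the rate $T^{-1/2}$, even when its formula is unknown. For a known horizon, $\tilde\Theta(K^2)$ readings are necessary and sufficient.

The main open question is whether frequent readings allow regret $\tilde O(\sqrt{K/T})$, as vector feedback does. We have also counted only rounds and readings. MO-CUT uses exact centroids, and we make no claim about its running time.

## References

- Agarwal, A., Foster, D., Hsu, D., Kakade, S., Rakhlin, A. Stochastic convex optimization with bandit feedback. NIPS, 2011.
- Agrawal, S., Devanur, N. Bandits with concave rewards and convex knapsacks. EC, 2014.
- Arora, R., Dekel, O., Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
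- Berthet, Q., Perchet, V. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. NIPS, 2017.
- Bertsimas, D., Vempala, S. Solving convex programs by random walks. J. ACM, 2004.
- Busa-Fekete, R., Szörényi, B., Weng, P., Mannor, S. Multi-objective bandits: optimizing the Generalized Gini Index. ICML, 2017.
- Carpentier, A. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672, 2024.
- Do, V., Dohmatob, E., Pirotta, M., Lazaric, A., Usunier, N. Contextual bandits with concave rewards, and an application to fair ranking. arXiv:2210.09957, 2022.
- Kannan, R., Lovász, L., Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom., 1995.
- Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- Kesselheim, T., Molinaro, M., Singla, S. Online and bandit algorithms beyond $\ell_p$ norms. arXiv:2210.13755, 2022.
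- Lee, Y. T., Sidford, A., Vempala, S. Efficient convex optimization with membership oracles. COLT, 2018.
- Levin, A. On an algorithm for the minimization of convex functions. Soviet Math. Dokl., 1965.
- Lovász, L., Vempala, S. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- Marsden, A., Sharan, V., Sidford, A., Valiant, G. Efficient convex optimization requires superlinear memory. COLT, 2022.
- Newman, D. Location of the maximum on unimodal surfaces. J. ACM, 1965.
- Pardeshi, K., Foubert, S., Singh, A. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.
- Protasov, V. Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes, 1996.
- Salem, J., Gupta, S., Kamble, V. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287, 2021.
- Vaaler, J. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.
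- Weymark, J. Generalized Gini inequality indices. Math. Social Sci., 1981.
- Zhang, H., Zhang, C., Qi, Z., Lin, Z. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

# Supplementary material

We use two standard facts.

**(G1)** If the uniform distribution on a convex body in $\mathbb R^m$ has mean zero and identity covariance, then the body contains the unit ball and lies in the centered ball of radius $m+1$ (Kannan et al., 1995, Theorem 4.1).

**(G2)** A real log-concave random variable with mean zero and variance one is nonnegative with probability at least $1/e$, and its density is at most $1$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

Fact (G1) applies to $P'=\{u:c+Bu\in P\}\subset\mathbb R^{K-1}$. Since $c\pm Bu\ge0$ for every unit vector $u$, it gives
$$|(Bu)_k|\le\|u\|\,c_k\quad\text{for all }u\text{ and }k.\tag{5}$$

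## A. Proof of Lemma 1

By the choice of $s$, we have $sc\le\eta n$ and $s\le\eta|n|$. Every probed policy is $c+Bu$ with $\|u\|\le1$. By (5), each point $y$ queried from the base point $n$ satisfies
$$n\le y\le(1+2\eta)n .$$

The function $b$ satisfies the triangle inequality. In bounding $\sum_ib(y^{i-1},y^i)$ we may therefore insert extra points into the sequence. A probe that starts at $n$ and results in a step is increasing and ends at the new base point, so it contributes zero. Every other probe of a centroid is followed by at least one trial, and a trial has $2K-1$ probes. So at most $2KQ$ probes do not result in a step.

*Creeping.* Insert $n$ after each such probe. Each probe is increasing and each return to $n$ costs at most $2\eta$. The total is at most $4KQ\eta=1/4$.

*Jumping.* By (5), going from $n+s(c+Bu)$ to $n+s(c+Bu')$ costs at most $\eta\|u-u'\|$. Insert $n+sc$ after each trial. In $u$-coordinates the trial is then a closed path of length at most $1/4+4K\beta\le1$, so it costs at most $\eta$. After each group of consecutive trials, also insert $n$, at cost at most $\eta$. The total is at most $2Q\eta\le1/4$.

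In line 3 we have $|n|\le3(1+\eta)t$. As $\eta<10^{-4}$, the current position is at most $e^{1/4}(1+2\eta)n\le4t\,n/|n|$. In particular, every round of the epoch has $\tau\le4t+K\le5t$.

Suppose that $\mathcal E$ holds, $\tau\le5t$ and $\|N^{(\tau)}-z\|_1\le K$. The Lipschitz property of $\phi$, (1), and $t\ge K^2\ge4$ give
$$|\tau\phi(\bar X^{(\tau)})-F(z)|\le\sqrt{15t\ln(Dt/\delta)}+2K\le\varepsilon-\sqrt\tau.\tag{6}$$
The reading error adds at most $\sqrt\tau$. Taking $z=\rho_iy^i$ and dividing by $\rho_i\ge1$ gives $|\hat F(y^i)-F(y^i)|\le\varepsilon$. ∎

## B. Proof of Lemma 2

The function $h_\alpha$ is convex and vanishes at $0$. By (1), its slope is at most $f(\alpha)-v\le1$. Hence $p=1$ at targets, and $1\le p\le\max\{1,s/M\}\le t$ everywhere.

For jumping, convexity of $p$ follows from that of $F$. For creeping, $p$ is the maximum of $1$ and $s$ times the Minkowski functional of the convex set
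$$\{x\ge0:F(n+x)-v|x|\le F(n)+M\},$$
so it is again convex.

Now assume $\mathcal E$, so that $|\hat h_\alpha-h_\alpha|\le2\varepsilon$ at all queried points. For jumping, $|p-\hat p|\le2\varepsilon/M\le\xi\hat p$, and a step has $h_c(s)\le2M+2\varepsilon\le3M$.

For creeping, the grid point preceding a queried $\sigma$ is either $0$ or has $\hat h_\alpha\le M$. The grid spacing is at most $\varepsilon$, so $h_\alpha(\sigma)\le M+3\varepsilon\le3M$. Let $\sigma^*=s/p(\alpha)$. Since $h_\alpha(\sigma)/\sigma$ is nondecreasing,
$$\sigma^*\ge\hat\sigma M/(M+3\varepsilon).$$
If $\hat\sigma<s$, then $h_\alpha(\hat\sigma)>M-2\varepsilon$, and the same monotonicity gives
$$\sigma^*\le\hat\sigma M/(M-2\varepsilon).$$
This last bound is trivial if $\hat\sigma=s$. Therefore $p/\hat p=\hat\sigma/\sigma^*\in[1-\xi,1+\xi]$. ∎

## C. Proof of Lemma 3

**(a)** The cut retains a neighborhood of $c$. If $a$ is uniform on $P'$, then $\langle g^+,a\rangle/\|g^+\|$ is log-concave with mean zero and variance one. By (G2), the cut removes a fraction at least $1/e-1/4>1-e^{-1/9}$ of the volume.

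**(b)** Define the true difference quotients
$$\gamma_i^+=\frac{q(u+\beta e_i)-q(u)}\beta,\qquad\gamma_i^-=\frac{q(u)-q(u-\beta e_i)}\beta ,$$
and let $g$ be a subgradient of $q$ at $u$. Convexity and Lemma 2 give
$$g^-\le\gamma^-\le g\le\gamma^+\le g^+ .$$
Let $c+Ba\in P$ be a target. Then $q(a)=1$, and $\|a-u\|\le2K$ by (G1). Using (4),
$$\begin{aligned}
\langle g^+,a-u\rangle&\le1-q(u)+2K\|g^+-g^-\|\\
&\le1-\Big(\frac78-\xi\Big)\hat q(u)+\frac{\|g^+\|}8<\frac{\|g^+\|}8 .
\end{aligned}$$
As $\|u\|\le1/8$, we get $\langle g^+,a\rangle<\|g^+\|/4$. So the target survives the cut, and $g^+\ne0$.

**(c)** Call the trial *lucky* if
$$q(u)\ge q(0)\qquad\text{and}\qquad\gamma_i^+-\gamma_i^-\le\kappa\big(|\gamma_i^+|+1/K\big)\ \text{ for all }i.\tag{7}$$
Since $q(u)+q(-u)\ge2q(0)$, the first condition has probability at least $1/2$.

For the second, fix all coordinates of $u$ except $u_i=x$, and write $\gamma_i^+=\gamma(x)$. The function $\gamma$ is nondecreasing and $\gamma_i^-=\gamma(x-\beta)$. All points involved lie in the ball of radius $1/2$, and $q$ is convex with values in $[1,t]$ on the unit ball. Hence $|\gamma|\le2t$.

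Let $\psi(y)=\operatorname{sgn}(y)\ln(1+K|y|)$, so that $|\psi\circ\gamma|\le3\Lambda$. Then
$$\mathbb E\big[\psi(\gamma_i^+)-\psi(\gamma_i^-)\big]=\frac1{2r}\Big(\int_{r-\beta}^r\psi\circ\gamma-\int_{-r-\beta}^{-r}\psi\circ\gamma\Big)\le\frac{3\beta\Lambda}r=\frac\kappa{8K}.$$
These differences are nonnegative. By Markov's inequality and a union bound, all of them are at most $\kappa/2$ with probability at least $3/4$. Since $\psi'(y)=1/(1/K+|y|)$, the gap $\omega=\gamma_i^+-\gamma_i^-$ then satisfies
$$\frac{\omega}{1/K+|\gamma_i^+|+\omega}\le\frac\kappa2 ,$$
which implies the second condition in (7). So a trial is lucky with probability at least $1/4$. This calculation does not use $\mathcal E$.

Now assume $\mathcal E$ and (7). Trials are made only when $\hat q(0)>2$, so
$$\hat q(u)\ge\frac{q(0)}{1+\xi}\ge\frac{2(1-\xi)}{1+\xi}\ge\frac32 .$$
At each probed point, $(1\pm\xi)\hat q$ differs from $q$ by at most $3\xi q$. Therefore $|g_i^\pm-\gamma_i^\pm|\le6\xi q(u)/\beta+3\xi|\gamma_i^\pm|$. By the choice of $\xi$,
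$$\|g^\pm-\gamma^\pm\|\le\frac\kappa2\big(q(u)+\|\gamma^\pm\|\big).$$
Put $V=q(u)+\|\gamma^+\|$. By (7) and $q(u)\ge1$, we have $\|\gamma^+-\gamma^-\|\le\kappa V$. It follows that
$$\|g^+-g^-\|\le3\kappa V,\qquad\|g^+\|+\hat q(u)\ge(1-\kappa-\xi)V\ge\frac34V .$$
As $4\kappa=1/(16K)$, condition (4) holds. ∎

## D. Proof of Lemma 4

Every step has length $\sigma\ge s/2$, so it multiplies some coordinate of $n$ by at least $1+\eta/2\ge e^{\eta/3}$. The coordinates never decrease and lie in $[1,4t]$. Hence an epoch has at most
$$3K\ln(4t)/\eta\le6K\Lambda/\eta\tag{8}$$
steps. In particular, it terminates.

By Lemma 3(c) and the Azuma–Hoeffding inequality, the probability that an epoch makes $Q$ trials of which at most $Q/8$ are lucky is at most $e^{-Q/32}\le\delta/t$. These probabilities sum to at most $\delta/3$. Assume that this happens in no epoch and that $\mathcal E$ holds.

We argue by induction. Initially $\Gamma(z)\le t_0\le9A_{t_0}$. Suppose an epoch starts with $\Gamma(z)\le9A$. By Lemma 1, its first level lies in $[f^*-11A/t,\ f^*]$.

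*Levels.* By Lemma 3(b), $P$ always contains all targets. If $v\ge f^*+1/t$, the targets include the set $(1-1/t)\alpha^*+\Delta/t$. Its volume relative to $\Delta$ is $t^{-(K-1)}>e^{-K\Lambda}$. At such a level, Lemma 3 rules out both a cut with $g^+=0$ and $9K\Lambda$ cuts, so the level is never raised. Thus the epoch uses at most 13 levels, and throughout it
$$v\le f^*+(A+1)/t .$$

*Trials.* At most $13\cdot9K\Lambda<Q/8$ trials pass, and every lucky trial passes. So the epoch makes fewer than $Q$ trials, and the loop ends with $|n|\ge3t$.

*Gap.* We have the identity
$$\Gamma(n+\sigma\alpha)=\Gamma(n)+h_\alpha(\sigma)+(v-f^*)\sigma.\tag{9}$$
The steps have total length at most $2.1t$. By Lemma 2 and (8), their terms $h_c(\sigma)$ sum to at most $3M\cdot6K\Lambda/\eta=A$. Every base point therefore satisfies
$$\Gamma(n)\le9A+A+2.1(A+1)\le13A .$$
Line 3 scales $n$ by at most $4/3$. The next epoch thus starts with $\Gamma\le18A_t\le9A_{4t}$, which completes the induction.

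For creeping, Lemma 2 and (9) give $\Gamma(y)\le15A$ at every queried point. The corresponding position has $\Gamma\le15e^{1/4}A\le20A$. By convexity, this bound holds along every move. ∎

## E. Proofs of Theorems 1 and 2

**Theorem 1.** Before the first epoch the claim follows from $R^{(T)}\le1$. If round $T$ belongs to the epoch of scale $t$, then $t\le T\le5t$. Take $z''$ from (2). Since $|z''|\le T$ and $f^*\ge0$, inequality (6) and Lemma 4 give
$$TR^{(T)}\le\Gamma(z'')+\varepsilon_t\le21A_t .$$
The theorem follows from (3). ∎

**Theorem 2.** If $T<K^2+K$, the bound is trivial and no reading is needed. Otherwise choose $t_0\in[K^2,4K^2)$ and an integer $j\ge0$ with $4^jt_0=T-K$. Run $j$ epochs and play the remaining rounds arbitrarily. The last position $z$ satisfies $\|N^{(T)}-z\|_1=K$. Applying (6) and Lemma 4 at scale $T-K$ gives $TR^{(T)}\le10A_{T-K}$, and (3) gives the regret bound.

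It remains to count readings. The base point is also nondecreasing from one epoch to the next, and $\eta_t$ is nonincreasing in $t$. The argument for (8) therefore bounds the number of steps in the whole run by $6K\Lambda_T/\eta_T=O(K^2\Lambda_T^2)$. Each step uses one reading. Each of the at most $\Lambda_T$ epochs uses at most $1+2KQ=O(K^2\Lambda_T)$ further readings. ∎

## F. Proof of Theorem 3

Notation in this section is local, and $o(1)$ refers to $T\to\infty$ with $K$ fixed, uniformly over learners. Put
$$d=\lfloor K/2\rfloor,\quad m=\lfloor d/2\rfloor,\quad\ell=\lfloor10^{-6}d\rfloor,\quad L=\ln T,\quad\theta=T^{-0.4},\quad\zeta=T^{0.7}.$$
We may assume that readings occur at distinct times and that there is one at time $T$. For small $c_0$ and large $K_0$, their number is then at most $\nu=\lfloor\ell m/50\rfloor$. Extend the learner to arbitrary real feedback, keeping this limit.

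**The instance.** Let $\tilde H\in\mathbb R^{m\times d}$ and $g\in\mathbb R^d$ have independent standard Gaussian entries. Obtain $H$ by rounding the entries of $\tilde H/L$ to the nearest multiple of $1/T$. Label the arms by $\pm e_1,\dots,\pm e_d$, with one label $0$ if $K$ is odd.

Pulling the arm with label $a$ in round $\tau$ incurs the $2m+2d+1\le2K$ costs
$$\tfrac12\pm\tfrac12(Ha)_j\quad(j\le m),\qquad\tfrac12+\tfrac14\big(\pm a_i-\tfrac1d\big)\quad(i\le d),\qquad\tfrac12+\theta\big(\tfrac1{10}+\langle g,a\rangle\big)+U_\tau ,$$
where the $U_\tau$ are independent and uniform on $[-1/4,1/4]$. Let $x_\tau$ be the sum of the first $\tau$ labels played. Then
$$\tau\big(\phi(\bar X^{(\tau)})-\tfrac12\big)=\max\Big\{\tfrac12\|Hx_\tau\|_\infty,\ \tfrac14\big(\|x_\tau\|_\infty-\tfrac\tau d\big),\ Z_\tau\Big\},\tag{10}$$
where $Z_\tau=\theta(\tau/10+\langle g,x_\tau\rangle)+U_1+\dots+U_\tau$.

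Let $\mathcal R$ be the event that all entries of $\tilde H$ and $g$ lie in $[-L,L]$ and that $|U_1+\dots+U_\tau|\le L\sqrt T$ for all $\tau\le T$. It has probability $1-o(1)$. For large $T$, the condition on the entries ensures that all costs lie in $[0,1]$.

Call a reading *close* if $\|Hx_\tau\|_\infty\le T^{0.62}$. Build a subspace $W$, starting from $\{0\}$, by adjoining $x_\tau$ at every close reading with $\operatorname{dist}(x_\tau,W)>\zeta$. Let $\Pi_W$ be the orthogonal projection onto $W$.

**Step 1: $f^*\le1/2$ with probability at least $0.99$.** Condition on $H$. Let $S=\ker H\cap[-1,1]^d$, which has dimension $d'\ge d/2$. By Vaaler (1979), every $d'$-dimensional central section of $[-1,1]^d$ has volume at least $2^{d'}$. A Euclidean ball of that volume has radius at least $2\sqrt{d'/(2\pi e)}$. Urysohn's inequality states that the ball minimizes mean width among convex bodies of a given volume. Hence
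$$\mathbb E\max_{x\in S}\langle g,x\rangle\ge2\sqrt{\frac{d'}{2\pi e}}\sqrt{\frac{2d'}\pi}\ge\frac d6 .$$
The maximum is $\sqrt d$-Lipschitz in $g$, so its variance is at most $d$ by the Gaussian Poincaré inequality. For large $d$ it exceeds $d/10$ with probability at least $0.99$.

In that case, by symmetry of $S$, some $x\in S/d$ has $\langle g,x\rangle\le-1/10$. Since $\|x\|_1\le1$, this point is a mixture of labels. All mean costs of that mixture are at most $1/2$.

**Step 2: $\mathbb P(\mathcal R,\ \dim W\ge\ell)=o(1)$.** Fix $g$, the variables $U_\tau$ and the learner's random seed. By (10), the run and $W$ are determined by the list of values $\|Hx_\tau\|_\infty$ at the readings. On $\mathcal R$ these values lie in $\{0,1/T,\dots,T\}$, so there are at most $T^{3\nu}$ lists.

Fix a list that yields $\dim W\ge\ell$, and let $x^1,\dots,x^\ell$ be the first vectors adjoined. If this list occurs, then every row $\tilde H_j$ satisfies
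$$|\langle\tilde H_j,x^i\rangle|\le L(T^{0.62}+1)\qquad(i\le\ell).$$
For these fixed vectors, each inner product is Gaussian with standard deviation greater than $\zeta$, conditionally on the preceding ones. The rows are independent. For large $T$, all the inequalities therefore hold with probability at most $T^{-0.07\ell m}$. A union bound over lists gives $T^{3\nu-0.07\ell m}=o(1)$.

**Step 3: $\mathbb P(\dim W\le\ell,\ \|\Pi_Wg\|^2>100\ell)\le0.01+o(1)$.** On $\mathcal R$ and for large $T$,
$$Z_\tau\le\theta T(L+1)+L\sqrt T<T^{0.62}/2 .$$
So $Z_\tau$ affects only close readings. Define the *masked run* by deleting $Z_\tau$ from (10) at all other readings. It agrees with the true run on $\mathcal R$.

Fix $H$ and the seed. Let $\tau<\tau'$ be consecutive close readings of the masked run, counting time $0$ as the first. The values of $Z$ at close readings up to $\tau$ determine $\tau'$, the increment $y=x_{\tau'}-x_\tau$, and the space $W$ after its update at $\tau'$. Moreover,
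$$Z_{\tau'}-Z_\tau=\theta\big((\tau'-\tau)/10+\langle g,y\rangle\big)+V,$$
where $V$ is a sum of $\tau'-\tau$ fresh uniform variables. Define the *projected run* by replacing $y$ with $\Pi_Wy$ in this update.

Both $x_\tau$ and $x_{\tau'}$ are within $\zeta$ of $W$, so
$$\|y-\Pi_Wy\|\le\min\{2\zeta,\tau'-\tau\}\le\sqrt{2\zeta(\tau'-\tau)} .$$
The density of $V$ is symmetric and log-concave with variance $(\tau'-\tau)/48$. By (G2), it is at most $7/\sqrt{\tau'-\tau}$. Shifting a symmetric unimodal density changes it in total variation by at most the shift times its maximum. Given $g$, the two updates therefore differ in total variation by at most $10\theta\sqrt\zeta\,\|g\|$.

Summing over readings and averaging over $g$, we can couple the two runs, with the same $g$, so that they produce the same $W$ except with probability at most $10\nu\sqrt d\,T^{-0.05}=o(1)$.

In the projected run, condition also on all the $U_\tau$. Each new Gram–Schmidt basis vector of $W$ is then a function of the coordinates of $g$ along the earlier ones. The coordinate along the new vector is thus conditionally standard Gaussian. Hence $\mathbb E\big[\|\Pi_Wg\|^2\,\mathbf 1(\dim W\le\ell)\big]\le\ell$, and Markov's inequality proves the claim.

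**Step 4: conclusion.** With probability at least $0.98-o(1)$, the event $\mathcal R$ holds, $f^*\le1/2$, and $\|\Pi_Wg\|\le10\sqrt\ell\le\sqrt d/100$. On this event we apply (10) at time $T$.

- If the last reading is not close, then $R^{(T)}\ge T^{-0.38}/2$.
- If $\|x_T\|_\infty>2T/d$, then $R^{(T)}\ge1/(4d)$.
- Otherwise $\|x_T\|\le2T/\sqrt d$ and $\operatorname{dist}(x_T,W)\le\zeta$. Then $\langle g,x_T\rangle\ge-T/50-L\sqrt d\,\zeta$, and so $R^{(T)}\ge Z_T/T\ge(0.08-o(1))\theta$.

In every case $R^{(T)}\ge\theta/20$ for large $T$. Averaging over $(\tilde H,g)$ yields one valid instance on which this has probability at least $0.9$. ∎
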